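# Truthfulness in High-Dimensional Distributed Aggregative Optimization Improves Only Logarithmically with the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Egerstedt, and Wang gave a payment-free algorithm for distributed aggregative optimization in which an agent gains at most a constant $\eta$ by falsifying its objective function, aggregation function, or constraint set. We study how small $\eta$ can be after $T$ rounds of function evaluations when the dimensions are unrestricted and local computation is free. Let the aggregate change each agent's loss by at most one, let $L$ bound the regularity constants, and let the number of agents be at least of order $\max\{L,T^3\}$. If $L$ exceeds a fixed power of $\log T$, the optimal level is $\Theta(\min\{1,\log L/\log T\})$. If $L=1$, it lies between $\Omega(\log^{-9}T)$ and $O(\log\log T/\log T)$. The lower bounds allow a central aggregator and impose no accuracy requirement. They hold even when the global objective is strongly convex, although the local objectives in our examples are nonconvex. The upper bounds come from a distributed algorithm whose guarantee depends on no dimension.

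## I. Introduction

In distributed aggregative optimization, $m$ agents cooperate to solve

$$
\min_{x^i\in\mathcal X_i}\ F(x)=\sum_{i=1}^m f_i(x^i,\phi(x)),\qquad \phi(x)=\frac1m\sum_{i=1}^m g_i(x^i)\in\mathbb R^d. \tag{1}
$$

The data $\mathcal P_i=(f_i,g_i,\mathcal X_i)$ are known only to agent $i$. Gradient-tracking methods solve convex instances at polynomial or linear rates [1], [2]. However, an agent may lower its own loss by running such a method on false data, as in electric-vehicle charging [1], [3].

Chen, Egerstedt, and Wang [1] used joint differential privacy to bound this gain, without a central aggregator, by

$$
\eta=(L_{f,1}+L_{f,2}L_g)D_{\mathcal X}+2\epsilon D_f .
$$

Here $\epsilon$ is the privacy budget, and the other symbols are Lipschitz constants, a diameter, and a bound on the losses. The first term, which they call intrinsic, does not decrease with the number of iterations, the number of agents, or the privacy budget. A later work [4] combines truthfulness with accurate convergence, but it uses payments and concerns consensus-based stochastic gradient descent.

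The theory of mediators [5], [6] suggests that $\eta$ can vanish in large populations without payments. The closest result is that of Cummings, Kearns, Roth, and Wu [6]. For aggregative games with finite action sets they obtain $\eta=\tilde O(\sqrt d/m^{1/3})$, using a central mediator that searches a grid of size exponential in $d$. The convergence rates in [1] have no such dependence on $d$. This raises the question we answer: *can an iterative method drive $\eta$ to zero at a dimension-free rate, and can that rate be polynomial, as it is for the optimization error?*

A dimension-free rate exists, but it cannot be polynomial. Our contributions are as follows.

- We prove a logarithmic lower bound on $\eta$ for every payment-free algorithm that accesses the dependence of the objectives on the aggregate through evaluations (Theorem 2). It uses only the input manipulation considered in [1]. The global objective can be a known multiple of $\|x\|^2$, so optimization itself is trivial.
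- We give a distributed algorithm whose truthfulness level tends to zero in large networks, independently of $d$ and of the dimensions and convexity of the local problems (Theorem 1). It assumes exact local minimization.
- We show that the two bounds match up to constant factors when $L$ is at least polylogarithmic in $T$ (Theorem 3). In that range, reaching a small level $\eta$ takes $L^{\Theta(1/\eta)}$ rounds.

Our algorithm builds on the multiscale swap-regret method of Dagan, Daskalakis, Fishelson, and Golowich [7] and Peng and Rubinstein [8], which has also been used for calibration [9]. For $N$ actions, that method needs a number of rounds that grows with $\log N$. We remove this dependence by letting an agent commit in advance only to its mean contribution to the aggregate.

Trees also underlie the swap-regret lower bounds in [7], [8], [10]. Those bounds concern a learner that faces an adversarial sequence and cannot revise past decisions. Our algorithms face a fixed problem and choose their output in hindsight. Query lower bounds for Nash equilibria [11] do not apply either, because a truthful algorithm need not output a Nash equilibrium. We hide the instance by the zero-chain technique of optimization lower bounds (see, e.g., [12]). To our knowledge, no lower bound on the rate of truthfulness was known for problem (1).

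Sec. II states the problem. Sec. III presents the algorithm, and Sec. IV analyzes it. Sec. V proves the lower bound and the optimal rate. Sec. VI concludes the paper.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf 1_a$ for the indicator vector of a set $a$. Logarithms are to base two. The symbols $c$, $C$, $C_0$, $C_1$, and $O(\cdot)$ refer to positive absolute constants.

## II. Preliminaries and Problem Statement

### A. Problem class

**Assumption 1.** For some $L\ge1$ and every agent $i$:

(i) $\mathcal X_i$ is a nonempty compact convex subset of the unit ball of $\mathbb R^{n_i}$;

(ii) $f_i$, $\nabla f_i$, $g_i$, and $\nabla g_i$ are $L$-Lipschitz in each argument, and $\|g_i\|\le L$;

(iii) $|f_i(x,\psi)-f_i(x,\psi')|\le1$ for all $x\in\mathcal X_i$ and $\psi,\psi'\in\mathbb R^d$.

We denote this class by $\mathcal C(L)$. Parts (i) and (ii) are Assumption 1 of [1] with explicit bounds. As in [1], $f_i$ and $g_i$ may be nonconvex. Part (iii) fixes the unit in which gains are measured.

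### B. Algorithms and truthfulness

**Definition 1 ($T$-round algorithm).** The algorithm is given all reported $\mathcal X_i$ and $g_i$. In each of $T$ rounds it chooses at most $m$ points $\psi\in\mathbb R^d$. For each chosen point and every $i$, it receives the reported functions $f_i(\cdot,\psi)$ and $\nabla_\psi f_i(\cdot,\psi)$. It then outputs decisions $x^i$ in the reported sets. Randomization, computation, and communication are unrestricted.

This definition includes $T$ iterations of the algorithm of [1] on any graph, for any stepsizes and noise. It also includes centralized methods.

**Definition 2 ($\eta$-truthfulness [1]).** Let $\mathcal P,\mathcal P'\in\mathcal C(L)$ differ only in the data of agent $i$, with $\mathcal X_i'\subseteq\mathcal X_i$. Let $x$ and $x'$ be the outputs on $\mathcal P$ and $\mathcal P'$. The algorithm is $\eta$-truthful if for all such $i$, $\mathcal P$, and $\mathcal P'$,

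$$
\mathbb E[f_i(x^i,\phi(x))]\le \mathbb E[f_i(x'^i,\phi(x'))]+\eta, \tag{2}
$$

where $f_i$ and $\phi$ belong to the true problem $\mathcal P$.

The inclusion $\mathcal X_i'\subseteq\mathcal X_i$ ensures that the right-hand side is defined. The lying agent follows the protocol and implements its output.

### C. A tree of time scales

For integers $B\ge2$ and $D\ge1$, consider the complete $B$-ary tree of depth $D$ with leaves $1,\dots,B^D$ in order. We identify a node $v$ with the interval of leaves below it, so $\min v$ is its first leaf. For $0\le\ell\le D$, let $v_\ell(t)$ be the node at depth $\ell$ that contains leaf $t$.

## III. Truthful Distributed Algorithm Design

Fix $D\ge1$ and set $B=\lceil16L^4D^2\rceil$. The leaves of the tree are the rounds, and round $t$ uses one common query $\psi_t$. Once the rounds in a node $v$ are over, agent $i$ can form

$$
\bar f_v^i(x)=\frac1{|v|}\sum_{t\in v}f_i(x,\psi_t),\qquad o_v^i=\min_{x\in\mathcal X_i}\bar f_v^i(x),
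$$

$$
H_v^i(z)=\min_{\pi}\Big\{\mathbb E_\pi[\bar f_v^i]+2L\,\big\|\mathbb E_\pi[g_i]-z\big\|\Big\}, \tag{3}
$$

where $\pi$ ranges over probability distributions on $\mathcal X_i$. The minimum exists by compactness. The expression in braces is jointly convex in $(\pi,z)$. Hence $H_v^i$ is convex and $2L$-Lipschitz, even if $f_i$ and $g_i$ are nonconvex.

**Algorithm 1** (for agent $i$).

1. For $t=1,\dots,B^D$:
   - For each nonroot node $v$ with $\min v=t$, set $z_v^i=0$ if $v$ is a first child. Otherwise let $u$ be its preceding sibling and take $h\in\partial H_u^i(z_u^i)$. Let $z_v^i$ be the projection of $z_u^i-h/(2\sqrt B)$ onto the ball of radius $L$.
   - Set $\bar z_t^i=\frac1D\sum_{\ell=1}^D z^i_{v_\ell(t)}$.
   - Using common randomness, draw $B$ agents independently and uniformly. Compute the average $\psi_t$ of their vectors $\bar z_t^j$ over the network.
   - Evaluate $f_i(\cdot,\psi_t)$.
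2. Draw a common uniform round $\tau$ and a private uniform depth $\ell_i\in\{1,\dots,D\}$.
3. With $v=v_{\ell_i}(\tau)$, output a sample $x^i$ from a minimizer $\pi_v^i$ in (3) at $z=z_v^i$.

Each round needs one network-wide sum of $d$-dimensional vectors. On any connected graph, neighbors can compute this sum and share the random seed along a spanning tree. No agent transmits its functions.

The vector $z_v^i$ is a commitment made before the interval $v$ starts, while $\pi_v^i$ is chosen after it ends. The next lemma shows that, on average, this distribution is nearly optimal for $v$ and nearly honors the commitment.

**Lemma 1.** Under Assumption 1, fix any sequence $(\psi_t)$. Let $v=v_\ell(\tau)$, where $\ell\in\{1,\dots,D\}$ and $\tau$ are independent and uniform. Then

$$
\mathbb E_v\Big[\big(\mathbb E_{\pi_v^i}[\bar f_v^i]-o_v^i\big)+2L\big\|\mathbb E_{\pi_v^i}[g_i]-z_v^i\big\|\Big]\le\frac3{2D}.
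$$

*Proof.* See Appendix A. ∎

## IV. Truthfulness Analysis

**Theorem 1.** Under Assumption 1, if $m\ge B^{D+2}$, then Algorithm 1 is $(5/D)$-truthful for all $d$ and $n_i$. Moreover,

$$
\tfrac1m\big(\mathbb E[F(x)]-\min F\big)\le 1+3/D.
$$

*Proof.* We first compare the actual aggregate with $\psi_\tau$ in the truthful run. There are three errors.

- Given $(\psi_t)$ and $\tau$, the vectors $g_j(x^j)$ are independent and have norm at most $L$. The expected distance from $\phi(x)$ to its conditional mean is therefore at most $L/\sqrt m$.
- By Lemma 1, the expected distance from that conditional mean to $\frac1m\sum_j\bar z_\tau^j$ is at most $3/(4LD)$.
- The vectors $\bar z_t^j$ are determined before the sample of round $t$ is drawn. The expected distance from their average to $\psi_t$ is therefore at most $L/\sqrt B$.

Since $m\ge B\ge16L^4D^2$, we obtain

$$
2L\,\mathbb E\|\phi(x)-\psi_\tau\|\le\frac3{2D}+\frac{4L^2}{\sqrt B}\le\frac5{2D}. \tag{4}
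$$

Now let agent $i$ misreport, and couple the two runs by using the same random draws. Let $E$ be the event that agent $i$ is ever sampled, so that $\mathbb P[E]\le B^{D+1}/m$. Let $\tilde x^i$ be the output that agent $i$ would compute from its false data and the sequence $(\psi_t)$ of the truthful run.

Outside $E$, both runs have the same queries. Thus $x'^i=\tilde x^i$ and $x'^j=x^j$ for $j\ne i$, which gives $\|\phi(x')-\phi(x)\|\le2L/m$. On $E$, we use that changing the agent's decision changes its loss by at most $2L$, and changing the aggregate changes it by at most one. In both cases,

$$
\begin{aligned}
f_i(x^i,\phi(x))-f_i(x'^i,\phi(x'))\le{}& f_i(x^i,\psi_\tau)-f_i(\tilde x^i,\psi_\tau)\\
&+2L\|\phi(x)-\psi_\tau\|+\frac{2L^2}m+5L\,\mathbf 1_E.
\end{aligned} \tag{5}
$$

Condition on $(\psi_t)$ and on the node $v$ used by agent $i$. Then $\tau$ is uniform on $v$ and independent of both $x^i$ and $\tilde x^i$. The conditional expectation of $f_i(x^i,\psi_\tau)$ is $\mathbb E_{\pi_v^i}[\bar f_v^i]$, and that of $f_i(\tilde x^i,\psi_\tau)$ is at least $o_v^i$. By Lemma 1, (4), and (5), the expected gain is at most

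$$
\frac3{2D}+\frac5{2D}+\frac{2L^2}{B}+\frac{5L}{B}\le\frac5D .
$$

Finally, let $x^*$ minimize $F$. Lemma 1 and (4) give $\mathbb E[f_i(x^i,\phi(x))]\le\mathbb E[o_v^i]+3/D$. Assumption 1-(iii) gives $o_v^i\le f_i(x^{*i},\phi(x^*))+1$. Averaging over $i$ proves the second claim. ∎

**Remark 1.** Theorem 1 concerns the input manipulation of Definition 2. It does not cover an agent that falsifies relayed messages, or one that uses its knowledge of $\tau$ to override its output.

## V. Lower Bound and Optimal Rate

**Theorem 2.** Let $B\ge2$ and $D\ge1$ be integers, and put $W=BD$. Suppose that $1\le T<B^D$ and $m\ge C_0W^5$. There are dimensions $d\le C_0mTW^4B^D$ and $n_1,\dots,n_m$ for which every $T$-round algorithm that is $\eta$-truthful on $\mathcal C(L)$ satisfies:

(i) $\eta\ge c/D$, if $L\ge C_0W^6$;

(ii) $\eta\ge c/(DW^8)$, if $L=1$.

Both bounds hold even if (2) is required only when the true and reported global objectives equal $\mu\|x\|^2$. Here $\mu$ is fixed and known, and it can be taken to be zero or positive.

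In our construction, agents are rewarded for selecting hidden coordinates associated with the ancestors of one leaf. That leaf always lies beyond the start of every node that a noticeable fraction of the agents selects. We show that a profitable modification of the decisions exists until the algorithm has explored the whole tree. We then show how an agent obtains this modification solely by misreporting.

### A. Construction of the hard problems

We first construct problems whose losses satisfy Assumption 1-(iii) with $104$ in place of $1$, and rescale at the end. Set

$$
\varepsilon=\frac1{16DW},\qquad \theta=\frac1{16W},\qquad M=\frac{24}{\varepsilon}+W,\qquad \rho=24W.
$$

The aggregate is $\psi=(\psi_0,\psi_1,\dots,\psi_p)$, where $p$ is specified in Lemma 3. The *secret* is an injection $\omega$ from the nonroot nodes into $\{1,\dots,p\}$.

*Rewards.* For a leaf $s$, let $b_s\in\mathbb R^p$ equal $1/D$ at the coordinates $\omega(v_1(s)),\dots,\omega(v_D(s))$ and zero elsewhere. Put $b_{B^D+1}=0$.

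Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Given $\psi$, form a random set $Z$ by including each nonroot node $v$ independently with probability $\chi(\psi_{\omega(v)}/\theta)$. Define

$$
\sigma(Z)=1+\max_{v\in Z}\min v,\qquad
r(\psi)=\Big(1-\chi\Big(\frac{\|\psi\|}{2\rho}\Big)\Big)\,\mathbb E[b_{\sigma(Z)}], \tag{6}
$$

with $\sigma(\emptyset)=1$. The vector $r(\psi)$ is nonnegative and satisfies $\|r(\psi)\|_1\le1$.

*Actions.* Let $\mathcal A$ consist of the subsets of $\{1,\dots,p\}$ of size at most $M$, and let $N=|\mathcal A|$. An action $a\in\mathcal A$ has price $w(a)=\varepsilon|a|\le25$. There is also an idle action $\bot$, with $w(\bot)=24$ and $\mathbf 1_\bot=0$. Put

$$
\lambda(a,\psi)=w(a)-\langle\mathbf 1_a,r(\psi)\rangle,\qquad \gamma(a)=(w(a),\mathbf 1_a).
$$

Since $625+M\le\rho^2$, we have $\|\gamma(a)\|\le\rho$.

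*Labelings.* Let $K$ be a sufficiently large constant multiple of $D$. For $0\le k\le K$, a *labeling of rank $k$* is a map $\alpha:J\to\mathcal A$, with $J\subseteq\{1,\dots,N^{K+1}\}$, under which every action has exactly $N^k$ preimages. It defines the constraint set

$$
\mathcal X^\alpha=\{x\in\mathbb R^{N^{K+1}}:\|x\|\le1,\ x_j=0\text{ for }j\notin J\}.
$$

A point $x\in\mathcal X^\alpha$ induces a random action $a$: choose $\alpha(j)$ with probability $x_j^2$, and $\bot$ with probability $1-\|x\|^2$. For a fixed $\mu\in[0,1]$, define

$$
f^\alpha(x,\psi)=\mathbb E[\lambda(a,\psi)]+\mu\|x\|^2,\qquad g^\alpha(x)=\frac mn\,\mathbb E[\gamma(a)], \tag{7}
$$

where $n=\lfloor m/2\rfloor$.

*Agents.* The first $n$ agents are *players*, each with data $(f^\alpha,g^\alpha,\mathcal X^\alpha)$ for some labeling. The remaining agents cancel the players' total loss. They have $\mathcal X_i=\{0\}$, $g_i=0$, and

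$$
f_i(0,\psi)=-\frac n{m-n}\Big(25h(\psi_0/25)-\sum_{j=1}^p h(\psi_j)r_j(\psi)\Big). \tag{8}
$$

Here $h$ is a fixed smooth, compactly supported function with $|h|\le2$ and $h(z)=z$ on $[0,1]$.

**Lemma 2.** Every such problem has $F(x)=\mu\|x\|^2$, and changing $\psi$ changes any $f_i$ by at most $104$. The functions $g_i$ and their first two derivatives are $O(W)$. Among the first and second derivatives of $f_i$, those of order $0$, $1$, and $2$ in $\psi$ are $O(1)$, $O(W^3)$, and $O(W^6)$, respectively.

*Proof.* See Appendix B. ∎

### B. Proof of the lower bound

Fix a $T$-round algorithm that is $\eta_0$-truthful on these unscaled problems. For a given secret, consider the following experiment.

1. Give each player an independent uniform rank in $\{0,\dots,K\}$ and a uniform labeling of that rank.
2. Run the algorithm, and let $\phi$ be the aggregate of its output $x$.
3. Choose a uniform player, and draw the action $a$ induced by its decision.
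4. Given $x$ and independently of step 3, draw $Z$ at $\psi=\phi$. Put $\sigma=\sigma(Z)$.

By (7), we have $\phi=\mathbb E[\gamma(a)\mid x]$. In particular $\|\phi\|\le\rho$, and

$$
\mathbb P[j\in a\mid x,Z]=\phi_j,\qquad r(\phi)=\mathbb E[b_\sigma\mid x,a], \tag{9}
$$

where $\bot$ is regarded as having no elements.

**Lemma 3.** For a suitable $p=O(mTW^4B^D)$, independent of the algorithm, there is a secret for which $\mathbb P[\sigma>B^D]\le1/16$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Fix any secret and any map $\kappa:\mathcal A\to\mathcal A$, and put $\kappa(\bot)=\bot$. Then

$$
\mathbb E[\lambda(a,\phi)-\lambda(\kappa(a),\phi)]\le\eta_0+O(1/K)+O(W^4/m). \tag{10}
$$

*Proof.* See Appendix D. ∎

The map $\kappa$ may depend on the secret. The labelings let a player realize this map by a misreport whose distribution does not reveal the secret to the algorithm.

*Proof of Theorem 2.* Fix the secret from Lemma 3. We show that $\eta_0\ge1/(8D)$, and we may assume $\eta_0\le1$.

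*Step 1: Few actions are expensive.* A player can report a singleton constraint set consisting of a coordinate vector labeled $\emptyset$. Its true loss is then $\mu\le1$, whatever the other agents do. Hence (2) gives $\mathbb E[\lambda(a,\phi)]\le2$. Rewards are at most one, so $\mathbb E[w(a)]\le3$ and

$$
\mathbb P[w(a)\ge24]\le1/8. \tag{11}
$$

*Step 2: Few actions anticipate later leaves.* For a leaf $s$, let $R_s$ consist of that leaf and all right siblings of $v_1(s),\dots,v_D(s)$. These nodes partition $\{s,\dots,B^D\}$, and there are at most $1+(B-1)D\le W$ of them. Put $R_{B^D+1}=\emptyset$.

Every $v\in R_\sigma$ has $\min v\ge\sigma$, so $v\notin Z$ by (6). This forces $\phi_{\omega(v)}<\theta$. By (9),

$$
\mathbb P[a\cap\omega(R_\sigma)\ne\emptyset]\le W\theta=1/16. \tag{12}
$$

*Step 3: A profitable modification.* Given $a$, draw $s$ from the conditional distribution of $\sigma$ given $a$, independently of everything else. Define

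$$
\kappa(a)=\begin{cases}a\cup\omega(R_s),&w(a)<24,\\ a,&\text{otherwise.}\end{cases}
$$

In the first case $|a|<24/\varepsilon$, so $\kappa(a)\in\mathcal A$. This randomized map is a mixture of deterministic maps, and hence it satisfies (10).

The pair $(a,s)$ has the same distribution as $(a,\sigma)$. Also, $s$ and $\sigma$ are exchangeable, so $\mathbb P[s\le\sigma]\ge1/2$. By Lemma 3, (11), and (12), the event

$$
\{s\le\sigma\le B^D,\quad w(a)<24,\quad a\cap\omega(R_s)=\emptyset\}
$$

has probability at least $\frac12-\frac1{16}-\frac18-\frac1{16}=\frac14$.

On this event, one node of $R_s$ contains the leaf $\sigma$, and its coordinate is newly added to $a$. The reward $\langle\mathbf 1_a,b_\sigma\rangle$ therefore increases by $1/D$. The reward never decreases, and the price increases by at most $\varepsilon W=1/(16D)$. Using (9),

$$
\mathbb E[\lambda(a,\phi)-\lambda(\kappa(a),\phi)]\ge\frac1{4D}-\frac1{16D}=\frac3{16D}.
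$$

For sufficiently large constants $K/D$ and $C_0$, the two error terms in (10) total at most $1/(16D)$. Thus $\eta_0\ge1/(8D)$.

*Step 4: Rescaling.* Divide every $f_i$ by $104$. By Lemma 2, the problems then belong to $\mathcal C(C_0W^6)$, which proves (i).

For (ii), replace $g_i$ by $g_i/(CW)$ and $f_i(x,\psi)$ by $f_i(x,CW\psi)/(C'W^8)$. For sufficiently large absolute constants $C$ and $C'$, Lemma 2 places these problems in $\mathcal C(1)$. All gains are divided by $C'W^8$.

Both transformations preserve the number of rounds and the form of $F$. ∎

**Remark 2.** The constant optimality gap per agent in Theorem 1 is of the right order when $L$ exceeds an absolute constant. Step 1 does not use the bound on $T$. With $\mu=1$, it gives $\mathbb P[a=\bot]\le1/8$. Hence $\mathbb E[F(x)]-\min F\ge7n/8$ before rescaling, whenever $\eta_0\le1$.

### C. Tradeoff between truthfulness and the number of rounds

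Let $\eta^*(m,T,L)$ be the infimum of the levels $\eta$ such that, for every choice of dimensions, some $T$-round algorithm is $\eta$-truthful on $\mathcal C(L)$.

**Theorem 3.** Let $T\ge4$ and $m\ge C_1\max\{L,T^3\}$.

(i) If $L\ge C_1(\log T)^{14}$, then

$$
c\min\Big\{1,\frac{\log L}{\log T}\Big\}\le\eta^*(m,T,L)\le C\min\Big\{1,\frac{\log L}{\log T}\Big\}.
$$

(ii) If $L=1$, then

$$
\frac c{(\log T)^9}\le\eta^*(m,T,1)\le C\,\frac{\log\log T}{\log T}.
$$

*Proof.* See Appendix E. ∎

Thus no choice of stepsizes, noise, or tracking rule in [1] can give $\eta=O(T^{-\beta})$, for any $\beta>0$, uniformly over its problem class. This remains true for strongly convex $F$ and arbitrarily large networks.

## VI. Conclusions

Without payments, the gain from misreporting in large aggregative networks can be made to vanish at a dimension-free rate, but that rate is necessarily logarithmic. We have determined it up to constant factors when the regularity constants are at least polylogarithmic in the number of rounds.

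Two limitations remain. For $L=1$, our bounds have different powers of $\log T$. In addition, the lower bound uses private constraint sets and nonconvex local problems of very high dimension. The model of [1] permits both, but we do not know whether the bound persists for convex local problems.

## Appendix

### A. Proof of Lemma 1

We omit the superscript $i$. Fix an internal node $u$. Along its $B$ children, the vectors $z_v$ follow projected online gradient descent [13], starting at zero with stepsize $1/(2\sqrt B)$. The functions $H_v$ are convex and $2L$-Lipschitz. Expanding the squared distance to a comparator $z$ with $\|z\|\le L$ and summing gives

$$
\sum_{v\text{ child of }u}\big(H_v(z_v)-H_v(z)\big)\le \sqrt B\,\|z\|^2+\frac{B(2L)^2}{4\sqrt B}\le2L^2\sqrt B .
$$

Let $y$ minimize $\bar f_u$, and take $z=g_i(y)$. The point mass at $y$ shows that $H_v(z)\le\bar f_v(y)$. The average of $\bar f_v(y)$ over the children is $o_u$. Therefore

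$$
\frac1B\sum_{v\text{ child of }u}H_v(z_v)\le o_u+\frac{2L^2}{\sqrt B}\le o_u+\frac1{2D}.
$$

Let $\bar o_\ell$ be the average of $o_v$ over the nodes at depth $\ell$. Averaging over nodes and depths gives

$$
\mathbb E_v[H_v(z_v)-o_v]\le\frac1D\sum_{\ell=1}^D(\bar o_{\ell-1}-\bar o_\ell)+\frac1{2D}=\frac{\bar o_0-\bar o_D}{D}+\frac1{2D}.
$$

Assumption 1-(iii) implies $\bar o_0-\bar o_D\le1$, which proves the lemma. ∎

### B. Proof of Lemma 2

Every feasible aggregate has $\phi_0\in[0,25]$ and $\phi_j\in[0,1]$ for $j\ge1$. By (7), the players' losses sum to

$$
n\Big(\phi_0-\sum_{j=1}^p\phi_jr_j(\phi)\Big)+\mu\|x\|^2.
$$

The losses (8) cancel the first term, so $F(x)=\mu\|x\|^2$. A player's loss varies by at most one with $\psi$. Each loss in (8) has absolute value at most $52$.

Next we bound the derivatives of $r$, which vanishes for $\|\psi\|\ge2\rho$. If $\|\psi\|\le2\rho$, the number of coordinates with $\psi_j\ge\theta/2$ is at most

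$$
P=(4\rho/\theta)^2=O(W^4). \tag{13}
$$

Only these coordinates contribute to the derivatives of $q_v=\chi(\psi_{\omega(v)}/\theta)$. Along any unit direction, we therefore have

$$
\sum_v|\dot q_v|=O(\sqrt P/\theta)=O(W^3),\qquad \sum_v|\ddot q_v|=O(\theta^{-2})=O(W^2).
$$

The expectation in (6) is affine in each $q_v$ and takes values in the $\ell_1$ unit ball. Its first and second partial derivatives in the $q_v$ have $\ell_1$ norms at most $2$ and $4$. The cutoff factor has derivatives of size $O(1)$. By the chain rule,

$$
\|\dot r\|_1=O(W^3),\qquad\|\ddot r\|_1=O(W^6).
$$

These estimates bound the derivatives in $\psi$ of both $\lambda(a,\cdot)$ and (8).

Finally, each function in (7) has the form $y_0+\sum_jx_j^2y_j$. On the unit ball, its first two derivatives in $x$ have norm at most $2\max_j\|y_j\|$. The coefficients are $O(1)$ for $f^\alpha$ and $O(\rho)=O(W)$ for $g^\alpha$. Applying the same estimate to the $\psi$-derivatives of the coefficients bounds the mixed derivatives by $O(W^3)$. ∎

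### C. Proof of Lemma 3

There are at most $S=2B^D$ nonroot nodes. With $P$ as in (13), take

$$
p=S+16(mT+1)PS.
$$

Choose $\omega$ uniformly, independently of the labelings and of the algorithm's randomness.

Let $r^{(t)}$ be defined by (6), except that only nodes with $\min v<t$ may enter $Z$. In that case $\sigma(Z)\le t$. Hence $r^{(t)}$ depends only on the values $\omega(v)$ with $\min v\le t$.

Consider an auxiliary run in which round $t$ is answered using $r^{(t)}$ in place of $r$. Regard its final aggregate as one query in round $T+1$. The sets $\mathcal X_i$ and functions $g_i$ do not depend on $\omega$. Therefore the queries of round $t$ depend on $\omega$ only through nodes with $\min v<t$.

Call a query $\psi$ of round $t$ *lucky* if $\|\psi\|\le2\rho$ and $\psi_{\omega(v)}\ge\theta/2$ for some $v$ with $\min v\ge t$. Given the earlier values of $\omega$, each such $\omega(v)$ is uniform on at least $p-S$ coordinates. By (13) and a union bound, the probability that any query is lucky is at most

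$$
\frac{(mT+1)PS}{p-S}=\frac1{16}.
$$

Near a query of round $t$ that is not lucky, $r$ and $r^{(t)}$ coincide. If no query is lucky, the auxiliary and real runs are thus identical, and $\sigma\le T+1\le B^D$. Averaging over $\omega$ yields the required secret. ∎

### D. Proof of Lemma 4

Fix a player $i$, and let $a_i$ be the action induced by its decision. Conditional on its rank being $k$, define

$$
V_k=\mathbb E[f_i(x^i,\phi)\mid k],\qquad G_k=\mathbb E[\lambda(a_i,\phi)-\lambda(\kappa(a_i),\phi)\mid k].
$$

Both quantities are $O(1)$.

Suppose that $k<K$ and the true labeling $\alpha:J\to\mathcal A$ has rank $k+1$. Let the player report a labeling $\alpha':J'\to\mathcal A$ of rank $k$, chosen uniformly subject to

$$
J'\subseteq J,\qquad \alpha(j)=\kappa(\alpha'(j))\quad\text{for all }j\in J'. \tag{14}
$$

Such a labeling exists because it uses $N^{k+1}$ labels in total, while each action has $N^{k+1}$ preimages under $\alpha$. The report is admissible because $\mathcal X^{\alpha'}\subseteq\mathcal X^\alpha$.

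This construction commutes with permutations of the labels, and these permutations act transitively on the labelings of each rank. Since $\alpha$ is uniform, $\alpha'$ is uniform among labelings of rank $k$. It is also independent of the other players' labelings. The run on the reported data therefore has exactly the distribution of a truthful run in which player $i$ has rank $k$. This accounts for any reaction of the algorithm to the report.

By (14), whenever the output induces the action $a_i$ under $\alpha'$, it induces $\kappa(a_i)$ under $\alpha$. The term $\mu\|x^i\|^2$ is the same under both labelings. The true and reported aggregates differ by $O(W/m)$, which changes the loss by $O(W^4/m)$ according to Lemma 2. Averaging (2) over the labelings gives

$$
V_{k+1}\le V_k-G_k+\eta_0+O(W^4/m).
$$

Sum over $k=0,\dots,K-1$. The terms $V_k$ telescope, and $G_K=O(1)$. Hence

$$
\frac1{K+1}\sum_{k=0}^KG_k\le\eta_0+O(1/K)+O(W^4/m).
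$$

Averaging over the players proves (10). ∎

### E. Proof of Theorem 3

*Lower bounds.* For (i), take $B=\lfloor L^{1/14}\rfloor\ge2$, and let $D$ be the least integer with $B^D>T$. Then $D\le1+\log T/\log B\le2\log T$. Consequently $C_0W^6\le64C_0L^{6/7}\le L\le m$ when $C_1$ is large. Theorem 2-(i) gives the claim.

For (ii), take $B=2$ and the least $D$ with $2^D>T$. Then $W=O(\log T)$ and $m\ge C_0W^5$, so Theorem 2-(ii) applies.

*Upper bounds.* Letting each agent minimize $f_i(\cdot,0)$ takes one round and is $2$-truthful by Assumption 1-(iii). This suffices if $T<\lceil16L^4\rceil$.

Otherwise, let $D\ge1$ be the largest integer for which $B=\lceil16L^4D^2\rceil$ satisfies $B^D\le T$. Then $m\ge T^3\ge B^{D+2}$, so Theorem 1 applies. We have $D\le\log T$, and maximality gives

$$
(D+1)\log\lceil16L^4(D+1)^2\rceil>\log T.
$$

Thus $5/D=O(\log(L\log T)/\log T)$. Together with $\eta^*\le2$, this proves both upper bounds. ∎
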